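# No Finite Set of Inequality Templates Closes the Gap for the Pickup and Delivery Traveling Salesman Problem with FIFO Loading

Claude

*Autonomous unpublished manuscript*

## Abstract

A template is a family of linear inequalities written in terms of a fixed number of requests and node sets. We construct instances of the pickup and delivery traveling salesman problem with first-in-first-out loading on which the relaxation of Cordeau, Dell'Amico and Iori keeps a positive asymptotic relative gap, whatever finite set of valid rational templates is added to it. The instances have a fixed number of classes of identical requests, and their costs are asymmetric and satisfy the triangle inequality. The result is sharp. For $n$ requests, a fixed number of classes and bounded costs, finitely many templates reduce the gap to $\varepsilon n+O(1)$ for any prescribed $\varepsilon>0$, and under last-in-first-out loading they reduce it to $O(1)$. We also prove that the validity of a rational template is undecidable under the first policy and decidable under the second.

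**Keywords:** Traveling salesman problem, pickup and delivery, FIFO loading, valid inequalities, integrality gap, undecidability.

## 1 Introduction

In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle must carry each of $n$ items from its origin to its destination at least cost. In the *TSPPD with FIFO Loading* (TSPPDF), the items leave the vehicle in the order in which they entered it. In the *TSPPD with LIFO Loading* (TSPPDL), only the most recently loaded item on board may leave.

The TSPPDF is due to Erdoğan et al. (2009), and Carrabs et al. (2007) solved it by additive branch-and-bound. Cordeau et al. (2010a) gave a formulation in arc variables and a long list of valid inequalities. These lowered the average root gap on their test set from about 16% to about 11%. The authors found the problem harder in practice than the TSPPDL, which Cordeau et al. (2010b) had treated by the same method. That method, in which one proves a pattern of inequalities valid and then separates it, is called the *template paradigm* by Applegate et al. (2001). We ask how far it can be taken for the TSPPDF.

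A favorable setting is that of many requests falling into a few classes of identical ones. The corresponding version of the TSP is polynomially solvable for any fixed number of classes (Cosmadakis and Papadimitriou, 1984; Berger et al., 2018). Its asymptotic cost is given by a transportation problem (see Grigoriev and van de Klundert, 2006). We know of no such study for a loading policy.

The work closest to ours lies outside routing. The computational power of a queue goes back to Post (1943). Hatami and Norine (2011) proved that linear inequalities between graph homomorphism densities are undecidable. Hochman and Meyerovitch (2010) and Chazottes et al. (2012) described the entropies and the marginals of two-dimensional lattice systems in terms of computability. Wang and Navascués (2018) showed that sets of such marginals need not be semialgebraic. We also borrow two ideas. One is to write the digits of a number into the levels of a hierarchy (Aharonov and Irani, 2022; Watson and Cubitt, 2022). The other is to use transcendence to exclude a semialgebraic description (Blakaj and Wolf, 2023). These results do not themselves bound a routing relaxation, in which every template contributes exponentially many inequalities and the number of requests in each class is prescribed.

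In this article we construct instances, with a fixed number of classes and rational asymmetric costs, whose optimal cost per request tends to a transcendental number. We then prove that the inequalities of Cordeau et al. (2010a), together with finitely many valid rational templates, can be asymptotically exact only when this limit is algebraic. A gap linear in $n$ therefore always remains. Templates with real coefficients also fail, on costs that depend on the templates. The gap can be made an arbitrarily small multiple of $n$, whereas for the TSPPDL it can be made bounded. The construction further shows that the best coefficient in a FIFO template can be an uncomputable number.

Section 2 defines templates. Section 3 recalls the known inequalities, introduces new ones and proves undecidability. Section 4 studies the bounds that templates can give, and Section 5 derives the results on gaps. Section 6 concludes.

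## 2 Problem Definition and Mathematical Formulation

Request $i$ has a pickup node $i\in P=\{1,\dots,n\}$ and a delivery node $n+i\in D=\{n+1,\dots,2n\}$. The depots are $0$ and $2n+1$. The arc set $A$ contains all arcs except those entering $0$, those leaving $2n+1$, and the arcs $(n+i,i)$. Costs are non-negative, and $c_{\max}$ is the largest one.

A *tour* is a Hamiltonian path from $0$ to $2n+1$ in which every pickup precedes its delivery and the deliveries occur in the same order as the pickups. We identify a tour with its incidence vector, and write $\mathrm{OPT}(I)$ for the least cost of a tour in instance $I$. All tours lie in

$$B=\{x\in\mathbb R_+^A:\ x(\delta^+(u))=1\ \ (u\ne 2n+1),\quad x(\delta^-(u))=1\ \ (u\neq 0)\}.$$

The coordinates of any $x\in B$ sum to $2n+1$. As usual, $x(S)$ is the weight of the arcs inside a node set $S$.

Suppose that every request carries a label from a finite set. The two nodes of a request with label $p$ have *types* $p^+$ and $p^-$, and each depot has a type of its own. The *type of an arc* consists of the types of its tail and head, and of a flag telling whether the arc has the form $(i,n+i)$.

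A *template* consists of a finite set of labels, some of which may be *distinguished*, a real coefficient $\alpha$ for every arc type, and a real number $\beta$. A labeling is *admissible* if it uses every distinguished label exactly once. For every $n$ and every admissible labeling, the template yields the inequality

$$\alpha x:=\sum_{(u,v)\in A}\alpha(\text{type of }(u,v))\,x_{uv}\ \ge\ \beta. \tag{1}$$

The template is *valid* if all these inequalities hold for all tours. It is *rational* if $\alpha$ and $\beta$ are rational.

Let $H$ be the set of requests whose labels lie in a given non-empty set. On $B$ we have $|H|=\sum_{i\in H}x(\delta^+(i))$, so cardinalities may appear linearly in a template. The *lifting coefficient* of $H$ in a valid template (1) is the largest $\gamma$ for which $\alpha x\ge\beta+\gamma|H|$ is valid. Thus

$$\gamma=\inf\ (\alpha x-\beta)/|H|, \tag{2}$$

where the infimum is over all $n$ and all admissibly labeled tours with $H\neq\emptyset$.

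Finally, an instance has *$k$ classes* if its requests carry $k$ labels, called classes, such that the cost of an arc depends only on the types of its two nodes. A template is applied to such an instance with all admissible labelings, whether or not they respect the classes.

## 3 Valid Inequalities

### 3.1 Inequalities from the TSPPDF literature

We write (C4), (C5), … for the valid inequalities numbered (4), (5), … by Cordeau et al. (2010a). Each of the families (C4), (C5), (C7)–(C11) and (C15)–(C27) is a finite union of rational templates.

For example, the FIFO constraint (C7) involves a node set $S$, a request $i$ outside $S$ and a request $j$ inside $S$. We give $i$ and $j$ distinguished labels. Four more labels record which nodes of any other request belong to $S$.

The remaining six families, which we call *long*, have an unbounded length $r$. For fixed $r$ they too are finite unions of rational templates. We need only the following features of them.

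**(a)** The lifted $D^+$ and $D^-$ inequalities (C12) and (C13) are defined on a sequence of nodes $i_1,\dots,i_r$. They bound a weighted sum of arcs by $r-1$. Arcs incident with $i_1$ have coefficients in $\{0,1,2\}$. Every other arc in the sum has coefficient 1, and has the form $(i_h,i_{h+1})$ or $(i_h,i_l)$ with $l<h$.

**(b)** The generalized order constraints (C14) are equivalent on $B$ to $\sum_{l=1}^r x(\delta^+(U_l))\ge r+1$. Here $r\geq2$, the sets $U_l\subset P\cup D$ are disjoint, and each contains a pickup and a delivery.

**(c)** The shutter inequalities (C28)–(C30) are defined on $r$ requests and bound a sum of arcs by $r-1$. The sum contains $3r$ arcs, each joining two different requests. The lifted versions add either arcs among the $r$ pickups or arcs among the $r$ deliveries.

For a set $\mathcal T$ of valid templates, let $\mathrm{LP}_{\mathcal T}(I)$ be the minimum cost of a point of $B$ that satisfies all the inequalities above, of every length, and all the inequalities of $\mathcal T$.

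### 3.2 New TSPPDF inequalities

The new inequalities use the FIFO policy in one way only. If every request carries a letter, then the pickups and the deliveries of a tour spell the same word, which we denote by $W$.

#### 3.2.1 An inequality with three labels

We start with a small example, which is not needed later. Take the labels $a,b,c$, and call an arc *good* if its pair of node types is one of

$$a^-b^+,\ \ b^+a^+,\ \ b^-a^+,\ \ a^+a^-,\ \ a^+b^-,\ \ a^-c^+,\ \ b^-c^+,\ \ c^+a^-,\ \ c^+b^-,\ \ c^-c^-.$$

Let $E$ be the set of all other arcs. Let $n_a$ and $n_b$ count the requests labeled $a$ and $b$, and put $\varphi=(1+\sqrt5)/2$.

**Proposition 1** *Every tour satisfies $|n_a-\varphi n_b|\le 60\,x(E)$. The largest $\gamma$ for which $60\,x(E)+n_a\ge\gamma n_b$ is valid is $\varphi$.*

**Proof.** Let $J=x(E)$, and give the letters the weights $\omega(a)=1$, $\omega(b)=-\varphi$ and $\omega(c)=0$. The first delivery of a maximal run of $c$'s in $W$ is entered by an arc of $E$, so there are at most $J$ such runs. Mark the space between two consecutive letters of $W$ if such a run starts or ends there, or if the tour uses $E$ between the two pickups. There are at most $3J$ marks.

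Consider an interval $U$ of $W$ with no mark inside. Either it consists of $c$'s and has weight 0, or the path from its first to its last pickup is part of a concatenation of the groups $a^-b^+a^+$ and $b^-a^+$. A complete group picks up $-1/\varphi$ times the weight that it delivers. Allowing for incomplete groups at the two ends, the interval $U'$ delivered along the path satisfies $|\omega(U)+\omega(U')/\varphi|\le2$. Disjoint intervals $U$ give disjoint intervals $U'$.

Let $F(s)$ be the maximum of $\sum|\omega(U)|$ over all collections of at most $s$ disjoint intervals. Splitting at the marks gives $F(s)\le F(s+3J)/\varphi+2(s+3J)$. Since $F$ is bounded, iteration yields

$$|n_a-\varphi n_b|\le F(3J)\le 6J\sum_{i\ge0}(i+2)\varphi^{-i}=6(\varphi^3+2\varphi^2)J\le60J.$$

For the second claim, pick up one $a$ and apply the two groups any number of times. Then exchange each item on board for a $c$, and deliver the $c$'s. These tours have $x(E)=3$ and unbounded $n_a+n_b$. By the first claim, $(60\,x(E)+n_a)/n_b$ tends to $\varphi$. $\square$

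#### 3.2.2 Machine inequalities

A *digit* is a vector $d\in\{0,1\}^2$. A word of digits $w=d_1\cdots d_j$ has the value $\mathrm{val}(w)=\sum_{h=1}^j2^{-h}d_h\in[0,1)^2$. Fix $\theta\in[0,1]$, and let $f(\xi,\eta)=\theta\xi+\eta$.

Let $M$ be a deterministic one-tape Turing machine with initial state $q_0$ and halting state $q_f\ne q_0$. A configuration is written as the tape contents with the state inserted at the head, omitting trailing blanks. We require the following behavior from the configuration $q_0w$, for every word of digits $w$:

- if $w$ is empty, $M$ either runs forever or halts in the configuration $q_f\diamond$;
- if $w=vd$, with $d$ a digit, $M$ either runs forever or halts in the configuration $q_f\,d\,v\,\#\,v$.

For a configuration $y=y_1\cdots y_s$, the *block* $[y]$ is the word $\langle *\,y_1*\cdots*y_s*\rangle$, where $*$ and the two brackets are new letters. In a concatenation of blocks, no two consecutive letters are equal. We rewrite blocks by three rules:

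- **(R1)** $[y]\to[y']$, where $y$ is any non-halting configuration and $y'$ is its successor;
- **(R2)** $[q_f\,d\,v\,\#\,v']\to[q_0v][q_0v']$, for any digit $d$ and any words of digits $v,v'$;
- **(R3)** $[q_f\diamond]\to$ the empty word.

Each rule checks a regular format and makes a bounded number of local changes. It can therefore be carried out by a finite transducer in which every transition either reads one letter or writes one letter. Take one such transducer for (R1), one for (R2) with each $d$, and a simple path for (R3). Each starts by reading $\langle$, never returns to its initial state and never leaves its final state. Identify all initial and final states into one state, called *home*.

A *pass* is a non-empty walk from home to home that avoids home in between. The passes perform exactly the rewritings (R1)–(R3). We discard transitions that lie on no pass. No transition is a loop, because consecutive letters of blocks differ.

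The first transition of an (R2) pass with digit $d$ has *price* $f(d)$, and all other transitions have price 0. The first transition of the (R3) pass is denoted by $\ell$.

We can now define the template. Its labels are the pairs $(\tau,\tau')$ of transitions such that $\tau$ writes the letter that $\tau'$ reads. None is distinguished. A request with label $(\tau,\tau')$ carries that letter. Its pickup *performs* $\tau$, and its delivery performs $\tau'$. An arc $(u,v)$ is

- a *step* if the transition of $v$ starts in the state where that of $u$ ends;
- a *repeat* if $u$ and $v$ perform the same transition, and this transition is not $\ell$;
- a *jump* otherwise, and in particular if it is incident with a depot.

The coefficient $\alpha$ of a step is the price of the transition performed by its tail. A repeat has coefficient 0, and a jump has coefficient 30. Let $H$ be the set of requests whose delivery performs $\ell$.

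A tour is free to corrupt the computation by jumping. The next proposition shows that each jump gains only a bounded amount.

**Proposition 2** *Let $\lambda\in[0,1]$, and suppose that $f(\mathrm{val}(w))\ge\lambda-3\cdot2^{-|w|}$ for every word of digits $w$ on which $M$ halts. Then every labeled tour satisfies*

$$\alpha x\ge\lambda|H|. \tag{3}$$

**Proof.** Let the tour have $J$ jumps. Removing them leaves $J-1$ segments of request nodes. Contracting the repeats turns each segment into a walk in the transducer.

Cut these walks at their visits to home. This gives a number of passes and at most $2J$ other pieces, which we call *fragments*. Every transition lies on a pass, so every fragment can be extended to a pass. Hence a fragment writes $\langle$ at most twice, not counting repeats, and contains $\ell$ at most once.

An *item* is an interval of $W$ that starts with $\langle$, ends with $\rangle$ and contains no other bracket. Its *content* is the word obtained by contracting each run of equal letters to a single letter.

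Consider a pass together with its repeats. It reads an interval of $W$ that contains exactly one item, whose content is the left side of a rule. It writes an interval of $W$ that contains zero, one or two items, whose contents form the right side. We call the items written the *children* of the item read.

Different passes read disjoint intervals and write disjoint intervals. Moreover, a child starts later in $W$ than its parent, since the pass delivers the opening bracket of the parent before it picks anything up. The items therefore form a forest.

If the opening bracket of an item is written by a pass, that pass writes the whole item, and the item has a parent. So the opening bracket of a root is written by a fragment. It is also the last letter of a run of $\langle$'s. Each fragment thus accounts for at most two roots, and there are at most $4J$ roots.

For an item $b$, consider the passes that read $b$ or a descendant of $b$. Let $\Pi(b)$ be their total price, and let $L(b)$ be the number of (R3) passes among them. We claim that

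$$\Pi(b)\ge\lambda L(b)-3\qquad\text{if $b$ has content }[q_0w],\ \ w=d_1\cdots d_j. \tag{4}$$

If $M$ does not halt on $w$, then $L(b)=0$ and (4) holds. Suppose that it halts. Since $M$ is deterministic, every descendant of $b$ is a configuration of the computation on some prefix of $w$. Say that an (R2) pass has *level* $h$ if it ends the computation on $d_1\cdots d_h$. Such a pass has price $f(d_h)$, and at most $2^h$ passes of type (R3) lie below it.

Each of the $L(b)$ passes of type (R3) lies below one pass of every level $1,\dots,j$. So there are at least $2^{-h}L(b)$ passes of level $h$. As $L(b)\le2^j$, we obtain

$$\Pi(b)\ge L(b)\sum_{h=1}^j2^{-h}f(d_h)=L(b)\,f(\mathrm{val}(w))\ge\lambda L(b)-3,$$

which proves (4).

Now let $b$ be any root, and follow the (R1) passes from it. We arrive at an item that no pass reads, or at an (R3) pass, or at an (R2) pass whose two children satisfy (4). In all three cases $\Pi(b)\ge\lambda L(b)-6$.

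The transition $\ell$ is never contracted, so the tour contains at least $|H|-2J$ passes of type (R3). The price of each pass is the coefficient of its first step. Summing over the roots gives

$$\alpha x\ge30J+\lambda(|H|-2J)-24J\ge\lambda|H|.\qquad\square$$

The next proposition provides tours on which (3) is nearly tight. Fix one pass for each block that is the left side of a rule.

**Proposition 3** *Suppose that $M$ halts on every prefix of $w=d_1\cdots d_j$, including the empty one. Let $T_h$ be the total length of the blocks in its computation on $d_1\cdots d_h$. There is a labeled tour with $\sum_{h=0}^j2^{j-h}T_h$ requests for which*

$$|H|=2^j\qquad\text{and}\qquad\alpha x\le2^jf(\mathrm{val}(w))+30(2j+7).$$

*All requests in $H$ have the same label $\rho$, which does not depend on $w$.*

**Proof.** Pick up the $2j+5$ letters of $[q_0w]$, assigning to each any transition that writes it. Then repeatedly apply the fixed pass to the first block on board, until the vehicle is empty. Label each request by the transitions that write and read it.

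The computation on $d_1\cdots d_h$ is carried out $2^{j-h}$ times. This gives the number of requests, the value of $|H|$, and a total price of $2^jf(\mathrm{val}(w))$. All arcs are steps, except the two depot arcs and possibly the arcs leaving the initial pickups.

The requests of $H$ are the opening brackets of the blocks $[q_f\diamond]$. These blocks are always written by the same pass, namely the last (R1) pass of the computation on the empty word. $\square$

#### 3.2.3 Lifting coefficients

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals.

**Theorem 1** *A number $\lambda\in(0,1)$ is a lifting coefficient of a valid rational template for the TSPPDF if and only if it is upper semicomputable. Moreover, there is one fixed template, with coefficients in $\{0,1,30\}$, for which no algorithm can decide, given a rational $\gamma$, whether $\alpha x\ge\gamma|H|$ is valid.*

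**Proof.** Labeled tours can be enumerated, so the infimum (2) is upper semicomputable.

Conversely, let $\lambda=\inf_i\lambda_i$ for a computable rational sequence, and take $\theta=0$. On an input $w$ with $\mathrm{val}(w)=(\xi,\eta)$, let $M$ search for an $i$ with $\lambda_i<\eta+2^{-|w|}$. If it finds one, it halts in the required configuration. Thus $M$ halts exactly when $\eta>\lambda-2^{-|w|}$, and (3) is valid by Proposition 2.

Now take the word of length $j$ with value $(0,\lfloor2^j\lambda\rfloor/2^j)$. The machine halts on all its prefixes. Proposition 3 gives a tour with $\alpha x/|H|\le\lambda+30(2j+7)2^{-j}$. Letting $j$ grow shows that the lifting coefficient of $H$ in $\alpha x\ge0$ equals $\lambda$.

Finally, let $Z$ be a recursively enumerable, undecidable set of positive integers. The number $\lambda=\frac12-\sum_{i\in Z}4^{-i}$ is upper semicomputable. For its template, $\alpha x\ge\gamma|H|$ is valid exactly when $\gamma\le\lambda$. A decision algorithm would allow us to compute $\lambda$ to any precision by bisection, and hence to decide $Z$. $\square$

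In particular, no computable function of $\gamma$ bounds the size of a smallest counterexample to this inequality.

## 4 Bounds Obtainable from Templates

Throughout this section we fix $k$ classes, a table of costs by node types, and positive integers $m_1,\dots,m_k$ with sum $m$. The instance $I_t$ has $m_at$ requests of class $a$, so that $n=mt$. Constants may depend on these data and on the templates, but not on $t$. We assume $t\ge2$.

**Proposition 4** *Let $\mathcal T$ be a finite set of valid templates. Let $\mathbb F\subset\mathbb R$ be the field generated by the costs and by the coefficients and right-hand sides of $\mathcal T$. If*

$$\lim_{t\to\infty}\mathrm{OPT}(I_t)/t=\limsup_{t\to\infty}\mathrm{LP}_{\mathcal T}(I_t)/t=\mu,$$

*then $\mu$ is algebraic over $\mathbb F$.*

Symmetry reduces the linear program to a bounded number of variables. Its constraints still depend on integer parameters, however, and the main task is to replace these by real ones. The proof is given after two preparatory propositions.

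### 4.1 Symmetric solutions

A vector $x$ is *symmetric* if it is invariant under all permutations of the requests within their classes. It is then determined by its values on the orbits of arcs, and the number $d$ of orbits does not depend on $t$.

Let $B^s$ be the set of symmetric points of $B$. Let $Y\subseteq B^s$ be the set of symmetric points in the convex hull of the tours. The slack of an inequality at $x$ is denoted by $\sigma(x)$, so a valid inequality has $\sigma\geq0$ on $Y$.

An arc joining two different requests shares its orbit with at least $t-1$ arcs having the same tail, itself included. With $C=2m$, every $x\in B^s$ therefore satisfies

$$x_{uv}\le C/n\qquad\text{whenever $u$ and $v$ belong to different requests.} \tag{5}$$

### 4.2 Long inequalities

**Proposition 5** *There is a constant $C'$ such that every long inequality of length $r$ satisfies $\sigma(x)\ge-C'$ for all $x\in B^s$, and $\sigma(y)\ge r/2-C'$ for some $y\in Y$.*

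**Proof.** Let $y^1$ be the average of the tours that deliver each request immediately after its pickup. It has value $1/n$ on the arcs $(n+i,j)$, and 0 on all other arcs between different requests. Let $y^2$ be the average of the tours that make all pickups first. It has value $1/n$ on the arcs inside $P$ and inside $D$, and total value 3 on the other arcs. Both points lie in $Y$. We treat the three cases of Section 3.1.

(a) On $B$, the arcs incident with $i_1$ contribute at most 4 and the others at most $r-1$. Hence $\sigma\ge-4$. If the sequence contains $p$ pickups and $q$ deliveries, the sum at $y^2$ is at most

$$4+3+\frac1n\Big(r+\binom p2+\binom q2\Big)\le 11+\frac r2 .$$

(b) Let $x\in B^s$ and $U\subset P\cup D$. The arcs $(i,n+i)$ contribute at most $|U|/2$ to $x(U)$. By (5),

$$x(\delta^+(U))=|U|-x(U)\ge|U|/2-C|U|^2/n .$$

This is at least $1-4C/n$ when $2\le|U|\le n/(4C)$. At most $8C$ of the sets $U_l$ are larger than $n/(4C)$, and $r\le n$. Hence $\sigma(x)\ge-12C-1$.

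Each $U_l$ contains $p$ pickups and $q$ deliveries with $1\le p,q\le n-1$. So $y^2(\delta^+(U_l))\ge(p(n-p)+q(n-q))/n\ge2-2/n$, which gives $\sigma(y^2)\ge r-3$.

(c) On $B^s$, the $3r$ basic arcs contribute at most $3C$ by (5). The lifted arcs contribute at most $r$ by the degree equations. Hence $\sigma\ge-3C-1$. At $y^1$ the whole sum is at most 3. $\square$

### 4.3 Random labelings

Fix a valid template. For each $t$ in an infinite set, take an admissible labeling of $I_t$, and let $\sigma$ be the slack of the resulting inequality. The *cell* $(a,p)$ is the set of requests with class $a$ and label $p$, and $s_{ap}$ is its size.

Assume that each $s_{ap}$ is either constant or tends to infinity, and call the cell *small* or *large* accordingly. Every class has a large cell. Distinguished labels occur only in small cells.

Let $\pi=(\pi_1,\dots,\pi_k)$, where $\pi_a$ is a probability distribution on the labels of the large cells of class $a$. Keep the labels of the requests in small cells, and let every other request of class $a$ draw its label independently from $\pi_a$. Denote the expected slack at $x$ by $\sigma_\pi(x)$. Every outcome is admissible, so $\sigma_\pi(x)\ge0$ is a valid inequality for every $\pi$.

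**Proposition 6** *There are distributions $\pi(t)$ and points $y(t)\in Y$ such that, uniformly in $x\in B^s$,*

$$|\sigma(x)-\sigma_{\pi(t)}(x)|\le o(1)\,\sigma(y(t))\qquad(t\to\infty).$$

**Proof.** Let $n'_a=m_at-O(1)$ be the number of requests of class $a$ in large cells, and take $\pi_a(p)=s_{ap}/n'_a$.

For symmetric $x$, the slack does not change when labels are permuted within a class. So $\sigma(x)$ is the expected slack when these $n'_a$ labels are dealt at random without replacement. By definition, $\sigma_\pi(x)$ is the expected slack when they are drawn with replacement. The type of an arc has the same distribution in both experiments, unless the arc joins two different requests in large cells of the same class $a$.

Such an arc has one of four *kinds* $e$, according to whether its tail and head are pickups or deliveries. Write $\alpha_e(p,q)$ for its coefficient when they have labels $p$ and $q$. Let $o$ be the label of a largest cell of class $a$, and put

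$$\Delta_{ae}(p,q)=\alpha_e(p,q)-\alpha_e(p,o)-\alpha_e(o,q)+\alpha_e(o,o).$$

The difference $\alpha_e-\Delta_{ae}$ is a function of $p$ plus a function of $q$. It therefore has the same expectation in both experiments. The two probabilities of the pair $(p,q)$ are

$$\frac{s_{ap}(s_{aq}-\mathbf 1_{p=q})}{n'_a(n'_a-1)}\qquad\text{and}\qquad\frac{s_{ap}s_{aq}}{(n'_a)^2},$$

and their ratio tends to 1. Since $x$ has total weight $2n+1$, we obtain

$$|\sigma(x)-\sigma_\pi(x)|\le o(1)\,\nu,\qquad \nu=\max\ s_{ap}s_{aq}/n. \tag{6}$$

The maximum is over all $(a,e,p,q)$ for which both cells are large and $\Delta_{ae}(p,q)\ne0$. If there is no such quadruple, the left side of (6) is zero and any $y\in Y$ will do. Otherwise fix a maximizing quadruple and write $\Delta=\Delta_{ae}(p,q)$. It remains to find $y\in Y$ with $\sigma(y)=\Omega(\nu)$.

Form $\lfloor m_at/5\rfloor$ disjoint groups of five requests of class $a$. Build a tour that serves the groups one after another, each in the order

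$$1^+\ 2^+\ 3^+\ 1^-\ 4^+\ 2^-\ 3^-\ 4^-\ 5^+\ 5^-,$$

and then serves the remaining requests one at a time.

The arcs $1^+2^+$, $3^+1^-$, $1^-4^+$ and $3^-4^-$ represent the four kinds. Each is the only arc of the tour between its two requests. In every group, *select* the ordered pair of requests given by the arc of kind $e$ in this list. Because of the fifth requests, no arc of the tour joins two different selected pairs.

Let $y$ be the average of this tour under all permutations within classes. Then $\sigma(y)$ is the expected slack of the tour when all labels are permuted uniformly within each class.

Consider a selected pair, and condition on the labels of the other requests adjacent to it in the tour. There are at most six of them. If the pair has labels $(p',q')$, the tour arcs incident with it have total coefficient

$$g(p',q')=\alpha_e(p',q')+g_1(p')+g_2(q')$$

for some functions $g_1$ and $g_2$. Thus $g(p,q)-g(p,o)-g(o,q)+g(o,o)=\Delta$. It follows that the maximum and minimum of $g$ on $\{p,o\}\times\{q,o\}$ differ by at least $|\Delta|/2$.

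Call the pair *wasteful* if its labels lie in this set and attain the maximum. Since $s_{ao}\ge s_{ap},s_{aq}$, for large $t$ this has conditional probability at least

$$(s_{ap}-7)(s_{aq}-7)/n^2\ge\nu/(2n).$$

Now relabel every wasteful pair so that it attains the minimum. No distinguished label is involved, so the labeling stays admissible and the slack stays non-negative. The decreases add up, because no arc joins two selected pairs. Hence the original slack was at least $|\Delta|/2$ times the number of wasteful pairs. Taking expectations,

$$\sigma(y)\ge\frac{|\Delta|}2\Big\lfloor\frac{m_at}5\Big\rfloor\frac{\nu}{2n}.$$

The template allows only finitely many non-zero values of $\Delta$, so this is $\Omega(\nu)$. $\square$

### 4.4 Elimination of the parameters

**Proof of Proposition 4.** The objective and the system of constraints are invariant under permutations within classes. By averaging, $\mathrm{LP}_{\mathcal T}(I_t)$ is attained in $B^s$, which is described by $d$ variables.

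By linear programming duality and Carathéodory's theorem, we can choose $d$ of the inequalities, possibly with repetition, such that imposing only these on $B^s$ gives the same minimum. Let $\sigma_1,\dots,\sigma_d$ be their slacks.

Pass to a subsequence on which $\mathrm{LP}_{\mathcal T}(I_t)/t\to\mu$ and each index $j$ satisfies one of the following:

1. the $j$th inequality is long, and its length tends to infinity;
2. it comes from one fixed template with coefficients in $\mathbb F$, and each of its cell sizes is constant or tends to infinity.

This is possible because the inequalities other than the long ones, together with the long ones up to any given length, come from finitely many templates.

Let $\psi(t)$ be the minimum cost of a point $x\in B^s$ such that $\sigma_{j,\pi}(x)\ge0$ for every index $j$ of the second sort and every $\pi$. The feasible set is compact and contains $Y$. So the minimum is attained at some point $z$, and $\psi(t)\le\mathrm{OPT}(I_t)$.

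By Propositions 5 and 6, for each $j$ there is a point $y_j\in Y$ with $\sigma_j(z)\ge-o(1)\,\sigma_j(y_j)$. Fix $\delta\in(0,1)$ and put

$$x=(1-\delta)z+\frac\delta d\sum_{j=1}^dy_j\in B^s.$$

All slacks are non-negative on $Y$, so $\sigma_j(x)\ge(\delta/d-o(1))\,\sigma_j(y_j)\ge0$ for every $j$ and all large $t$. Hence

$$\mathrm{LP}_{\mathcal T}(I_t)\le\psi(t)+\delta(2n+1)c_{\max}.$$

As $\delta$ is arbitrary, $\psi(t)/t\to\mu$ along the subsequence.

Now express the program defining $\psi(t)$ in the $d$ orbit values of $x$. The small cells have fixed sizes, and the randomly labeled part of class $a$ has $m_at$ minus a fixed number of requests. The number of arcs of an orbit between any two of these parts, or between a part and a depot, is thus a polynomial in $t$. Consequently the objective, the degree equations and the functions $\sigma_{j,\pi}(x)$ are fixed polynomials over $\mathbb F$ in $t$, $\pi$ and the orbit values.

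We may therefore let $t$ be real, and define

$$V=\{(t,u)\in\mathbb R^2:\ t\ge2\text{ and the program has minimum }tu\}.$$

This set is given by a first-order formula over the reals with parameters in $\mathbb F$. By quantifier elimination (Tarski, 1951), it is a Boolean combination of sign conditions on finitely many non-zero polynomials in $\mathbb F[t,u]$.

The set $V$ has at most one point for each $t$, so its interior is empty. At each point of $V$, one of these polynomials must therefore vanish. Their product $R(t,u)=\sum_{i=0}^sR_i(u)t^i$, with $R_s\ne0$, vanishes on $V$. Divide the equation $R(t,\psi(t)/t)=0$ by $t^s$ and let $t$ grow along the subsequence. This gives $R_s(\mu)=0$. $\square$

## 5 Integrality Gaps

### 5.1 The lower bound

**Theorem 2** *There is a sequence of TSPPDF instances $I_t$, with a fixed number of classes, class sizes proportional to $t$, and a fixed table of rational costs in $[30,60]$, that has the following property. For every finite set $\mathcal T$ of valid rational templates, there is an $\varepsilon>0$ such that*

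$$\mathrm{LP}_{\mathcal T}(I_t)\le(1-\varepsilon)\,\mathrm{OPT}(I_t)\qquad\text{for all sufficiently large }t. \tag{7}$$

*If $\mathcal T$ is a finite set of valid templates with real coefficients, then (7) holds for the same classes and some rational cost table in $[30,60]$ that depends on $\mathcal T$.*

Costs in $[30,60]$ satisfy the triangle inequality.

**Proof.** On an input $w$ of length $j$ with $\mathrm{val}(w)=(\xi,\eta)$, let $M$ compute $e^{-\xi}$ to within $2^{-j-2}$. It halts in the required configuration if $\eta$ is at least this approximation minus $\frac52\,2^{-j}$, and otherwise runs forever. Thus:

- $M$ halts, in time polynomial in $j$, if $\eta\ge e^{-\xi}-2\cdot2^{-j}$;
- $M$ halts only if $\eta\ge e^{-\xi}-3\cdot2^{-j}$.

For $\theta\in(1/e,1)$, put

$$\lambda(\theta)=\min_\xi\,(\theta\xi+e^{-\xi})=\theta-\theta\ln\theta\in(0,1).$$

By the second property of $M$, Proposition 2 applies with $\lambda=\lambda(\theta)$.

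The minimum is attained at the point $(-\ln\theta,\theta)$ of the curve $\eta=e^{-\xi}$. Let $w_j$ consist of the first $j$ binary digits of this point, so that $f(\mathrm{val}(w_j))\le\lambda(\theta)$. Truncation lowers each coordinate by at most $2^{-j}$, and $e^{-\xi}$ is 1-Lipschitz for $\xi\ge0$. By the first property, $M$ halts on every $w_j$.

The numbers $T_h$ of Proposition 3 are bounded by a polynomial in $h$ that does not depend on $\theta$. So there is an integer $K$, also independent of $\theta$, such that the tour built from $w_j$ has at most $K2^j$ requests.

The instance $I_t=I_t(\theta)$ has $t$ requests with label $\rho$, and $Kt$ requests with each label whose reading transition is not $\ell$. These labels are its classes. Hence $n=mt$ for a fixed integer $m$. The cost of an arc is 30 plus its coefficient $\alpha$. Since $|H|=t$, Proposition 2 gives

$$\mathrm{OPT}(I_t)\ge30(2n+1)+\lambda(\theta)t .$$

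For a matching tour, write $t$ as a sum of distinct powers $2^j$ and concatenate the tours built from the corresponding words $w_j$. They use exactly $t$ requests with label $\rho$, and at most $Kt$ requests in all. Serve the unused requests class by class, making all pickups of a class and then all its deliveries. Only a bounded number of these last arcs are not repeats. The whole tour has $\alpha x\le\lambda(\theta)t+O(\log^2t)$. Therefore

$$\mathrm{OPT}(I_t)/t\ \to\ \mu(\theta)=60m+\theta-\theta\ln\theta .$$

Take $\theta=1/2$. The costs are rational, and $\mu(\theta)=60m+(1+\ln2)/2$ is transcendental by the Hermite–Lindemann theorem. We always have $\mathrm{LP}_{\mathcal T}\le\mathrm{OPT}$. For rational $\mathcal T$, Proposition 4 thus gives $\limsup\mathrm{LP}_{\mathcal T}(I_t)/t<\mu(\theta)$, which implies (7).

For real $\mathcal T$, let $\mathbb F_0$ be the countable field generated by its coefficients and right-hand sides. If $\mu(\theta)$ is algebraic over $\mathbb F_0(\theta)$, then $R(\theta,\ln\theta)=0$ for some non-zero polynomial $R$ over $\mathbb F_0$. The function $\theta\mapsto R(\theta,\ln\theta)$ is analytic on $(0,\infty)$. It is not identically zero, since its monomials have different growth rates at infinity. So it has finitely many zeros in $[1/e,1]$.

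There are only countably many such $R$. By Proposition 4, (7) therefore holds for all but countably many $\theta\in(1/e,1)$. Changing $\theta$ by $\delta$ changes each cost by a relative amount of at most $|\delta|/30$. Hence (7), with a smaller $\varepsilon$, also holds for a nearby rational $\theta$. $\square$

### 5.2 Upper bounds and comparison with LIFO loading

We now show that $\varepsilon$ must depend on $\mathcal T$ in Theorem 2, and that Theorems 1 and 2 both fail for the TSPPDL. For that problem, tours and valid templates are defined with the LIFO policy in place of the FIFO policy.

**Theorem 3** *Fix $k$.*

*(i) For every $\varepsilon>0$, there is a finite set of rational templates valid for the TSPPDF with the following property. On every instance with $k$ classes, each $x\in B$ satisfying them costs at least $\mathrm{OPT}-(\varepsilon n+O_{k,\varepsilon}(1))c_{\max}$.*

*(ii) For the TSPPDL, the same statement holds with $\varepsilon=0$.*

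*(iii) For the TSPPDL, the validity of a rational template is decidable, and the lifting coefficients of valid rational templates are rational.*

**Proof.** Use the classes as labels. The *count vector* $z(x)$ of $x\in B$ lists the weight of $x$ on each ordered pair of node types. The cost is linear in $z(x)$, where pairs of types absent from the instance are given cost 0. The class sizes and the outflow of the depot are sums of coordinates of $z(x)$. Any linear inequality that holds for the count vectors of all labeled tours, of all sizes, is a valid template.

We first describe a repair step. Suppose that $z'$ is a sum of count vectors of tours, and that $\|z(x)-z'\|_1\le b$.

The depot coordinates show that the sum has at most $b+1$ terms. These tours together cost at most $cx+b\,c_{\max}$. Their combined class sizes differ from those of the instance by at most $b$ in total. Concatenate the tours, delete the surplus requests, and append the missing ones one at a time. These operations preserve either loading policy. Each concatenation adds at most $c_{\max}$, and each deletion or addition at most $3c_{\max}$. Hence

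$$\mathrm{OPT}\le cx+5b\,c_{\max}. \tag{8}$$

(i) Scale the count vectors of all FIFO tours so that their coordinates sum to 1. Their closed convex hull is a compact subset of a simplex. Put $\delta=\varepsilon/10$. We can choose a rational polytope in the simplex that contains this hull, and finitely many count vectors $z^1,\dots,z^s$, such that each point of the polytope is within $\ell_1$-distance $\delta$ of the convex hull of the scaled $z^j$.

Take the homogenized inequalities of the polytope as templates. If $x$ satisfies them, then $z(x)$ is within $\delta(2n+1)$ of some $\sum_ju_jz^j$ with all $u_j\ge0$. Apply (8) to $z'=\sum_j\lfloor u_j\rfloor z^j$, for which $b=\delta(2n+1)+O_{k,\varepsilon}(1)$.

(ii) The node types along a LIFO tour form a well-nested bracket word. The sequences of pairs of consecutive types therefore form a context-free language. By the theorem of Parikh (1966), the letter counts of a context-free language form a finite union of sets

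$$\Big\{z^i+\sum_ju_{ij}z^{ij}:\ u_{ij}\in\mathbb Z_+\Big\},$$

and the finitely many non-negative integer vectors $z^i$, $z^{ij}$ can be computed from a grammar. Here each $z^i$ has depot outflow 1, and each $z^{ij}$ has depot outflow 0.

Take as templates a finite rational system that defines the cone generated by all these vectors. If $x$ satisfies them, then $z(x)=\sum_iu_iz^i+\sum_{i,j}u_{ij}z^{ij}$ with non-negative coefficients, and the depot outflow gives $\sum_iu_i=1$. The vector

$$z'=\sum_i\Big(z^i+\sum_j\lfloor u_{ij}\rfloor z^{ij}\Big)$$

is a sum of count vectors of tours, and $\|z(x)-z'\|_1=O_k(1)$. Apply (8).

(iii) Repeat the construction of the $z^i$ and $z^{ij}$ with the labels of the given template. Admissibility is a regular condition, so the language remains context-free. The flag of a tour arc is determined by its node types, because under LIFO an arc from a pickup to a delivery always has the form $(i,n+i)$.

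The template is valid if and only if $\alpha z^i\ge\beta$ and $\alpha z^{ij}\ge0$ for all $i$ and $j$. This is a computable finite system of rational linear inequalities in $(\alpha,\beta)$, and both claims follow. $\square$

## 6 Conclusions

For a sufficiently large fixed number of request classes and bounded costs, we have determined how far finitely many templates can reduce the gap. Under LIFO loading they can make it bounded. Under FIFO loading they can make it any small multiple of $n$, but they cannot make it $o(n)$, even together with all the inequalities of Cordeau et al. (2010a). Checking the validity of a proposed template can be automated for the first policy and not for the second. These results give one precise sense in which the TSPPDF is the harder problem, as those authors observed experimentally.

The lower bound has limits. It concerns the linear relaxation and says nothing about branching. It covers the six long families of Section 3.1, but not every conceivable family with an unbounded number of sets. Its costs are asymmetric, and its number of classes is a large constant that we have not computed. Proposition 1 shows that irrational lifting coefficients already occur with three labels. It remains open how few classes suffice in Theorem 2, and whether symmetric costs can be used.

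## References

D. Aharonov and S. Irani. Hamiltonian complexity in the thermodynamic limit. In *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.

D. Applegate, R. Bixby, V. Chvátal, and W. Cook. TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*, Lecture Notes in Computer Science 2241. Springer, 2001.

A. Berger, L. Kozma, M. Mnich, and R. Vincze. A time- and space-optimal algorithm for the many-visits TSP. arXiv:1804.06361, 2018.

V. Blakaj and M.M. Wolf. Transcendental properties of entropy-constrained sets. *Annales Henri Poincaré*, 24, 2023.

F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO or FIFO loading. *INFOR*, 45:223–238, 2007.

J.-R. Chazottes, J.-M. Gambaudo, M. Hochman, and E. Ugalde. On the finite-dimensional marginals of shift-invariant measures. *Ergodic Theory and Dynamical Systems*, 32, 2012. arXiv:1011.2442.

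J.-F. Cordeau, M. Dell'Amico, and M. Iori. Branch-and-cut for the pickup and delivery traveling salesman problem with FIFO loading. *Computers & Operations Research*, 37:970–980, 2010a.

J.-F. Cordeau, M. Iori, G. Laporte, and J.J. Salazar-González. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with LIFO loading. *Networks*, 55:46–59, 2010b.

S.S. Cosmadakis and C.H. Papadimitriou. The traveling salesman problem with many visits to few cities. *SIAM Journal on Computing*, 13:99–108, 1984.

G. Erdoğan, J.-F. Cordeau, and G. Laporte. The pickup and delivery traveling salesman problem with first-in-first-out loading. *Computers & Operations Research*, 36:1800–1808, 2009.

A. Grigoriev and J. van de Klundert. On the high multiplicity traveling salesman problem. *Discrete Optimization*, 3:50–62, 2006.

H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24:547–565, 2011.

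M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171:2011–2038, 2010.

R.J. Parikh. On context-free languages. *Journal of the ACM*, 13:570–581, 1966.

E.L. Post. Formal reductions of the general combinatorial decision problem. *American Journal of Mathematics*, 65:197–215, 1943.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

Z. Wang and M. Navascués. Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proceedings of the Royal Society A*, 474, 2018. arXiv:1703.05640.

J.D. Watson and T.S. Cubitt. Computational complexity of the ground state energy density problem. In *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.
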